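\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Fast Convergence of Normalized Gradient Descent\\ for Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized gradient descent drives the exponential loss of a two-layer network on separable data to zero at a linear rate. Taheri and Thrampoulidis derived this from four properties of the loss: an upper bound on the Hessian, upper and lower bounds on the gradient, and log-Lipschitzness. In this paper we prove their theorem, with the same contraction factor and a larger range of step-sizes, from the Hessian bound and the gradient lower bound alone. The proof compares first the logarithm of the loss, and then the loss itself, with one parabola. It needs no estimate of the length of a step or of the growth of the loss between nearby points. The argument covers the logistic loss as well.
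\end{abstract}

\section{Introduction}

\subsection{Motivation}

On separable data, the exponential and logistic losses flatten as they approach zero. Gradient descent (GD) with a small constant step-size therefore slows down, and its loss decays roughly like $1/t$ \citep{soudry}. Normalized GD compensates by dividing the step-size by the current loss. For linear classifiers this gives a geometric rate \citep{ji21}, and \citet{tt} established such a rate for two-layer networks, whose training loss $F$ is not convex.

Their main theorem \citep[Theorem 1]{tt} concerns the iteration $w_{t+1}=w_t-\eta\nabla F(w_t)/F(w_t)$. It assumes that, for positive constants $H,\mu,h,C$,
\begin{equation}\label{eq:four}
\|\nabla^2F\|\le HF,\qquad \mu F\le\|\nabla F\|\le hF,\qquad \max_{v\in[w_t,w_{t+1}]}F(v)\le C\,F(w_t),
\end{equation}
and it concludes that, for $0<\eta\le \mu^2/(HCh^2)$,
\begin{equation}\label{eq:rate}
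F(w_T)\le\Big(1-\frac{\eta\mu^2}{2}\Big)^T F(w_0).
\end{equation}

The obstacle to proving \eqref{eq:rate} is that the curvature along a step is controlled by the loss along that step, which is the quantity one is trying to bound. The last condition in \eqref{eq:four}, called log-Lipschitzness in the gradient path, assumes this obstacle away, and a short Taylor expansion then suffices. The work reappears when the condition is verified. One bounds the gradient from above, deduces a bound on the length of a step, and estimates how much the loss can grow over that distance. The resulting $C$ depends on $\eta$, which is in turn restricted by $C$. We show that this whole chain can be replaced by one line.

\subsection{Contributions}

In Section~\ref{sec:conv} we obtain \eqref{eq:rate} for every $\eta\le 1/H$, assuming only $\|\nabla^2F\|\le HF$ and $\|\nabla F\|\ge\mu F$. This contains the theorem above, and the constants $h$ and $C$ do not appear.

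In Section~\ref{sec:nn} we check the two remaining conditions for two-layer networks, so that the convergence result is proved in full from elementary calculus. The log-Lipschitzness lemma of \citet[Lemma 2]{tt} has no counterpart in our argument. We do not revisit their separate results on generalization and on stochastic updates.

\subsection{Prior Works}

Normalized GD for linear classifiers was analyzed by \citet{nacson} and \citet{ji21}. The latter treat it, for the exponential loss, as GD with a constant step-size on the smooth function $\log F$. The inequality $\nabla^2\log F\preceq\nabla^2F/F$ is used for linear logistic regression by \citet[proof of Lemma 10]{wu}, who credit the smoothness of $\log F$ to \citet{ji18}. Our first comparison is this known observation, which does not depend on convexity. On its own it yields the factor $e^{-\eta\mu^2/2}$, which is weaker than the one in \eqref{eq:rate}. What we add is to feed it back into the Hessian bound. The aim of bounding the curvature along a step by the loss at its starting point is also not new: see \citet[Lemma 3.4]{ji18} for linear models, and \citet{lyu} for a related continuity argument for homogeneous networks.

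Objectives whose Hessian is bounded by an affine function of the loss have since been studied by \citet{vb}, \citet{ail} and \citet{vsb}. The last of these is the closest to our setting, and it also dispenses with a separate log-Lipschitz assumption. Specialized to $\|\nabla^2F\|\le HF$, its Section 3 proves in turn the gradient bound $\|\nabla F\|\le\sqrt H F$, the growth bound $F(w')\le e^{\sqrt H\|w'-w\|}F(w)$, and the inequality
\[
F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+HF(w)\|w'-w\|^2\qquad\text{for }\|w'-w\|\le H^{-1/2}.
\]
These imply \eqref{eq:rate} for $\eta\le1/(2H)$, and they also serve for other norms and algorithms. That route derives the chain of estimates described above from the Hessian bound, whereas ours bypasses it.

For large step-sizes, \citet{zhang} obtain fast rates for linear models and certain two-layer networks by a comparator argument. Their bounds allow the loss to oscillate and are of a different form from \eqref{eq:rate}.

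\subsection*{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm on vectors and the induced norm on matrices, and $\|a\|_\infty=\max_j|a_j|$. The segment joining $w$ and $w'$ is $[w,w']$.

\subsection{Problem Setup}

Given samples $(x_i,y_i)\in\R^d\times\{\pm1\}$ with $\|x_i\|\le R$, the training loss and the network are
\begin{equation}\label{eq:erm}
F(w)=\frac1n\sum_{i=1}^n f\big(y_i\Phi(w,x_i)\big),\qquad
\Phi(w,x)=\sum_{j=1}^m a_j\,\sigma(\langle w^j,x\rangle).
\end{equation}
The first layer $w=(w^1,\dots,w^m)\in\R^{md}$ is trained. The second layer $a\in\R^m\setminus\{0\}$ is fixed, the standard choice being $|a_j|=1/m$. The function $f$ is either the exponential loss $e^{-u}$ or the logistic loss $\log(1+e^{-u})$. The assumptions on the network and the data are those of \citet[Assumption 1 and Lemma 3]{tt}.

\begin{ass}[Activation]\label{ass:act}
The function $\sigma$ is $C^2$, with $0<\alpha\le\sigma'\le\ell$ and $|\sigma''|\le L$.
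\end{ass}

\begin{ass}[Separable data]\label{ass:sep}
There are a unit vector $w^\star\in\R^d$ and $\gamma>0$ such that $y_i\langle w^\star,x_i\rangle\ge\gamma$ for all $i$.
\end{ass}

\paragraph{Normalized GD.} From an arbitrary $w_0$ and with a constant $\eta>0$, the iterates are
\begin{equation}\label{eq:ngd}
w_{t+1}=w_t-\eta\,\frac{\nabla F(w_t)}{F(w_t)}=w_t-\eta\,\nabla\log F(w_t).
\end{equation}

\section{Main Results}

Until Section~\ref{sec:nn}, $F$ is any positive, twice differentiable function on a Euclidean space. We retain two of the conditions in \eqref{eq:four}.

\begin{defn}[Self-bounded Hessian]\label{def:H}
$F$ has a self-bounded Hessian with constant $H>0$ if $\|\nabla^2F(w)\|\le HF(w)$ for every $w$.
\end{defn}

\begin{defn}[Self lower-bounded gradient]\label{def:mu}
$F$ has a self lower-bounded gradient at the point $w$, with constant $\mu>0$, if $\|\nabla F(w)\|\ge\mu F(w)$.
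\end{defn}

\subsection{Convergence Analysis of Training Loss}\label{sec:conv}

The first condition makes normalized GD a descent method, and the second sets its rate.

\begin{theorem}[Convergence of training loss]\label{thm:main}
Let $F$ have a self-bounded Hessian with constant $H$, and run \eqref{eq:ngd} with $0<\eta\le1/H$. Then, for every $t$,
\begin{equation}\label{eq:step}
F(w_{t+1})\le\Big(1-\frac\eta2\,\frac{\|\nabla F(w_t)\|^2}{F(w_t)^2}\Big)F(w_t).
\end{equation}
If in addition the gradient is self lower-bounded with constant $\mu$ at $w_0,\dots,w_{T-1}$, then
\[
F(w_T)\le\Big(1-\frac{\eta\mu^2}{2}\Big)^T F(w_0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. A Taylor bound for $\log F$ shows that the loss stays at or below $F(w_t)$ during the entire step. The Hessian of $F/F(w_t)$ is then bounded by $H$ along the step, so the same Taylor bound applies to this function too.

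\begin{remark}[The original statement is a special case]\label{rem:full}
Suppose that a non-negative loss satisfies \eqref{eq:four}, and that $F(w_0)>0$ so that the first step is defined. For each unit vector $v$ the function $s\mapsto e^{hs}F(w_0+sv)$ has a non-negative derivative, so $F$ is positive everywhere. Next, \eqref{eq:four} forces $\mu\le h$ and, on taking $v=w_t$, also $C\ge1$. Hence $\mu^2/(HCh^2)\le1/H$. Theorem~\ref{thm:main} thus covers every loss and every step-size allowed in \citet[Theorem 1]{tt}, with the same conclusion.
\end{remark}

\subsection{Two-Layer Neural Networks}\label{sec:nn}

We now return to the loss \eqref{eq:erm}. Both conditions follow by differentiating it along a line, as shown in Appendix~\ref{app:lem}. This computation, including the choice of direction for the lower bound, is a condensed form of the one in \citet[Lemmas 3 and 5]{tt}; see also \citet[Section 2.1]{vsb}.

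\begin{lemma}[Hessian and gradient bounds]\label{lem:nn}
Let $F$ be as in \eqref{eq:erm}, let Assumptions~\ref{ass:act} and~\ref{ass:sep} hold, and set
\begin{equation}\label{eq:const}
H=R^2\big(\ell^2\|a\|^2+L\|a\|_\infty\big),\qquad \mu=\alpha\gamma\|a\|.
\end{equation}
Then $\|\nabla^2F\|\le HF$ for both losses. Moreover, $\|\nabla F\|\ge\mu F$ for the exponential loss, and $\|\nabla F\|\ge\mu F/(1+nF)$ for the logistic loss.
\end{lemma}

Together with Theorem~\ref{thm:main}, this gives the result for networks (Appendix~\ref{app:cor}).

\begin{corollary}[Training loss of two-layer networks]\label{cor:nn}
In the setting of Lemma~\ref{lem:nn}, run \eqref{eq:ngd} from any $w_0$ with $0<\eta\le1/H$. For the exponential loss, \eqref{eq:rate} holds for all $T$. For the logistic loss, it holds with $\mu/(1+nF(w_0))$ in place of $\mu$.
\end{corollary}

For $|a_j|=1/m$ the constants are $H=(\ell^2+L)R^2/m$ and $\mu=\alpha\gamma/\sqrt m$. With the exponential loss and $\eta=1/H$ we obtain, at every width,
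\[
F(w_T)\le\Big(1-\frac{\alpha^2\gamma^2}{2(\ell^2+L)R^2}\Big)^TF(w_0).
\]
The guaranteed relative decrease per step is of order $\gamma^2$, as can also be deduced from \citet{vsb}. Under the original restriction $\eta\le\mu^2/(HCh^2)$ it is of order $\gamma^4$.

\begin{remark}[The Hessian constant]
In \citet[Lemma 5]{tt} the constant is printed as $LR^2/m^2+\ell^2R^2/m$. Its first term should be $LR^2/m$, as in \eqref{eq:const}. To see this, take the exponential loss with $n=d=1$, $x_1=y_1=R=1$, $a_j=1/m$ and $\sigma'(u)=2-\tanh(Lu)$, so that $\ell=3$. Then $\nabla^2F(0)/F(0)=\frac4{m^2}\mathbf 1\mathbf 1^\top+\frac LmI$, where $\mathbf 1$ is the all-ones vector. For $m=2$ and $L=12$ this matrix has norm $8$, while the printed constant is $7.5$. Their Theorem 1 and our Remark~\ref{rem:full} hold for any valid $H$ and are unaffected.
\end{remark}

\section{Conclusions}

The linear convergence of normalized GD follows from a self-bounded Hessian and a self lower-bounded gradient. Log-Lipschitzness in the gradient path need not be assumed or verified separately: for $\eta\le1/H$ it holds with $C=1$, because the algorithm is GD on $\log F$. Like the original proof, ours uses second derivatives, so it does not cover the non-smooth leaky-ReLU activation.

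\begin{thebibliography}{99}

\bibitem[Alimisis et~al.(2025)]{ail}
F.~Alimisis, R.~Islamov and A.~Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164, 2025.

\bibitem[Ji and Telgarsky(2018)]{ji18}
Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

\bibitem[Ji and Telgarsky(2021)]{ji21}
Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Lyu and Li(2020)]{lyu}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020.

\bibitem[Nacson et~al.(2019)]{nacson}
M.~S. Nacson, J.~D. Lee, S.~Gunasekar, P.~H.~P. Savarese, N.~Srebro and D.~Soudry. Convergence of gradient descent on separable data. In \emph{AISTATS}, 2019. arXiv:1803.01905.

\bibitem[Soudry et~al.(2018)]{soudry}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{Journal of Machine Learning Research}, 19:1--57, 2018.

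\bibitem[Taheri and Thrampoulidis(2023)]{tt}
H.~Taheri and C.~Thrampoulidis. Fast convergence in learning two-layer neural networks with separable data. In \emph{AAAI}, 2023. arXiv:2305.13471.

\bibitem[Vaswani and Babanezhad(2025)]{vb}
S.~Vaswani and R.~Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. In \emph{ICML}, 2025. arXiv:2503.00229.

\bibitem[Vaswani et~al.(2026)]{vsb}
S.~Vaswani, Y.~Sun and R.~Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. In \emph{ICML}, 2026. arXiv:2605.30648.

\bibitem[Wu et~al.(2024)]{wu}
J.~Wu, P.~L. Bartlett, M.~Telgarsky and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. In \emph{COLT}, 2024. arXiv:2402.15926.

\bibitem[Zhang et~al.(2025)]{zhang}
R.~Zhang, J.~Wu, L.~Lin and P.~L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

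\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $t$, let $g=\nabla F(w_t)/F(w_t)$, and for $s\in[0,\eta]$ put
\[
\varphi(s)=\frac{F(w_t-sg)}{F(w_t)},\qquad P(s)=\Big(-s+\frac{Hs^2}{2}\Big)\|g\|^2\le-\frac s2\|g\|^2 .
\]
The functions $\log\varphi$, $\varphi-1$ and $P$ all vanish at $0$ with slope $-\|g\|^2$. So each of the first two lies below $P$ as soon as its second derivative is at most $P''=H\|g\|^2$. Definition~\ref{def:H} gives $\varphi''\le H\|g\|^2\varphi$. Therefore, on $[0,\eta]$,
\begin{align*}
(\log\varphi)''&=\varphi''/\varphi-(\varphi'/\varphi)^2\le H\|g\|^2, &&\text{so } \log\varphi\le P\le0 \text{ and } \varphi\le1;\\
(\varphi-1)''&\le H\|g\|^2\varphi\le H\|g\|^2, &&\text{so } \varphi-1\le P.
\end{align*}
At $s=\eta$ the last inequality gives $F(w_{t+1})/F(w_t)\le1-\eta\|g\|^2/2$, which is \eqref{eq:step}. If $\|g\|\ge\mu$, this positive ratio is at most $1-\eta\mu^2/2$. Multiplying over $t<T$ gives the second claim. \qed

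\section{Proofs for Section~\ref{sec:nn}}

\subsection{Proof of Lemma~\ref{lem:nn}}\label{app:lem}

Both losses satisfy $0\le f''\le-f'\le f$. For the exponential loss the three functions coincide. For the logistic loss, $-f'=1-e^{-f}$ and $f''=-f'e^{-f}$.

Fix $w$ and a unit vector $v=(v^1,\dots,v^m)$, and let $u_i(s)=y_i\Phi(w+sv,x_i)$. At $s=0$,
\[
u_i'=y_i\sum_j a_j\sigma'(\langle w^j,x_i\rangle)\langle v^j,x_i\rangle,\qquad
u_i''=y_i\sum_j a_j\sigma''(\langle w^j,x_i\rangle)\langle v^j,x_i\rangle^2 .
\]
Thus $|u_i'|\le\ell R\|a\|$ by Cauchy--Schwarz, and $|u_i''|\le LR^2\|a\|_\infty$. It follows that
\[
|v^\top\nabla^2F(w)v|=\Big|\frac1n\sum_i\big(f''(u_i)(u_i')^2+f'(u_i)u_i''\big)\Big|\le HF(w).
\]
Since the Hessian is symmetric, this bounds its norm.

Now choose $v^j=a_jw^\star/\|a\|$. Then $u_i'\ge\alpha\gamma\|a\|=\mu$ for every $i$, so
\[
\|\nabla F(w)\|\ge-\langle\nabla F(w),v\rangle=\frac1n\sum_i|f'(u_i)|\,u_i'\ge\frac\mu n\sum_i|f'(u_i)|.
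\]
For the exponential loss the right side equals $\mu F(w)$. For the logistic loss it is at least $\mu F(w)/(1+nF(w))$, because $1-e^{-f}\ge f/(1+f)$ and $f(u_i)\le nF(w)$. \qed

\subsection{Proof of Corollary~\ref{cor:nn}}\label{app:cor}

For the exponential loss, Lemma~\ref{lem:nn} supplies both hypotheses of Theorem~\ref{thm:main}. For the logistic loss, the Hessian bound and \eqref{eq:step} give $F(w_t)\le F(w_0)$ for all $t$. By Lemma~\ref{lem:nn}, the gradient is then self lower-bounded at every iterate with constant $\mu/(1+nF(w_0))$, and Theorem~\ref{thm:main} applies. \qed

\end{document}
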